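\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,cite,geometry}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Pone}{\mathcal{P}_1}
\newcommand{\clco}{\overline{\operatorname{co}}\,}
\DeclareMathOperator{\icr}{icr}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\fri}{fri}
\DeclareMathOperator{\cc}{cc}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

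\title{Face relative interiors and the convex paving of martingale transports in separable Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Martingale transports between two measures on $\R^d$ respect a partition of the space into relatively open convex sets. We prove a paving theorem of this kind in every separable Banach space, for any two measures with finite first moments that admit a martingale transport. The cells meet face to face, and the closure of the cell of almost every point is its component, the smallest closed convex set that no transport from this point leaves. Transports disintegrate along the partition formed by the face relative interiors of closure-equivalent cells.

The components themselves can overlap. For any initial measure with a finite first moment and any infinite-dimensional closed convex set $K$, the translates $x+K$ occur as components if and only if the origin lies in the face relative interior of $K$. We also show that in infinite dimensions the martingale transport is unique for a dense $G_\delta$ set of admissible target measures.
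\end{abstract}

\section{Introduction}

The face relative interior of a convex set consists of the points whose minimal face is dense in the set. D\'iaz Mill\'an and Roshchina \cite{DMR} introduced this notion and proved that a convex set is partitioned by the face relative interiors of its faces, once faces with equal closures are grouped together. They left duality and applications for future work. We show that this partition is what is needed to carry a basic structure theorem of martingale transport to infinite dimensions.

A martingale transport from $\mu$ to $\nu$ spreads each point $x$ into a probability measure with barycentre $x$, in such a way that $\mu$ becomes $\nu$. The two marginals alone may confine the mass leaving $x$ to a closed convex set, and the smallest such set is called the component of $x$. On the real line the components were described by Beiglb\"ock and Juillet \cite{BJ}. In $\R^d$, following the work of Ghoussoub, Kim and Lim \cite{GKL} on a single transport, De March and Touzi \cite{DT} proved that the relative interiors of the components form a partition, the \emph{irreducible convex paving}. Ob\l\'oj and Siorpaes \cite{OS} constructed a paving from sequences of convex functions, and Schachermayer and Tschiderer \cite{ST} related both constructions to stretched Brownian motion. The paving underlies the duality theory of martingale transport \cite{DM}. Ciosmak \cite{Cio} extended it to more general spaces and orders under the assumption that every transport satisfies a locality condition.

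Our first main result (Theorem~\ref{thm:paving}) is a paving theorem in an arbitrary separable Banach space. We assume only that $\mu$ and $\nu$ have finite first moments and admit a martingale transport. In Section~\ref{sec:complex} we associate with each sequence of Lipschitz convex functions a family of convex cells that fit together like the minimal faces of a convex set. In Section~\ref{sec:paving} a separation argument produces a sequence whose cells are respected by all transports and are dense in the components.

It is not possible to pave with the interiors of the components instead. Our second main result (Theorem~\ref{thm:flex}) states that any measurable family of infinite-dimensional closed convex sets $C(x)$ is a family of components, provided that $x$ lies in the face relative interior of $C(x)$ and that a fixed countable set of directions suffices to verify this. For example, the component of every point can be the unit ball around it. The transport that we construct is the only one between its marginals, and such uniqueness turns out to be generic in infinite dimensions (Corollary~\ref{cor:generic}). These results are proved in Section~\ref{sec:real}.

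In Section~\ref{sec:strata} we show that martingales with the given marginals can only descend in the partition by face relative interiors, and that transports disintegrate along it. The finer partition by intrinsic cores cannot serve this purpose (Example~\ref{eg:cube}). We end with some open questions.

\section{Convex complexes: definition and examples}\label{sec:complex}

Throughout, $X$ is a separable real Banach space. We first recall the notions of interior that we need and relate them to barycentres. We then describe the objects that will serve as pavings.

\subsection{Faces and barycentres}

The minimal face of a convex set $C$ at a point $x\in C$ is
\[
F_{\min}(x,C)=\{y\in C\,|\, x=ty+(1-t)z \text{ for some } z\in C,\ t\in(0,1)\}.
\]
The intrinsic core and the face relative interior of $C$ are
\[
\icr C=\{x\in C\,|\,F_{\min}(x,C)=C\},\qquad
\fri C=\{x\in C\,|\,C\subseteq\overline{F_{\min}(x,C)}\}.
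\]
Both equal the relative interior $\ri C$ if $C$ is finite-dimensional, and both equal the interior of $C$ if that is nonempty \cite[Section~2]{DMR}. Convex sets with the same closure are called \emph{closure-equivalent}.

Let $\Pone(X)$ be the set of Borel probability measures on $X$ with a finite first moment. With the Wasserstein distance $W_1$ it is a complete separable metric space in which the finitely supported measures are dense. Convergence in $W_1$ means weak convergence together with uniform integrability of the norm \cite[Chapter~6]{Vil}. We write $b(\rho)$ for the barycentre of $\rho$, and $\rho(g)$ for $\int g\,d\rho$. Adapting a notion of Csisz\'ar and Mat\'u\v s \cite{CM}, we define the \emph{convex core} of $\rho\in\Pone(X)$ by
\[
\cc\rho=\{b(\sigma)\,|\,\sigma\in\Pone(X),\ \sigma\le c\rho \text{ for some } c>0\}.
\]

\begin{lemma}\label{lem:core}
The set $\cc\rho$ is convex, $b(\rho)\in\icr\cc\rho$, and $\overline{\cc\rho}=\clco\supp\rho$. In particular, $b(\rho)\in\fri(\clco\supp\rho)$.
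\end{lemma}
\begin{proof}
Convexity is clear. If $\sigma\le c\rho$ with $c>1$, then
\begin{equation}\label{eq:split}
\rho=t\sigma+(1-t)\sigma'
\end{equation}
for $t=1/c$ and a probability measure $\sigma'\le\rho/(1-t)$. Taking barycentres shows that $b(\rho)\in\icr\cc\rho$. A closed convex set contains the barycentre of each measure that it carries, so $\cc\rho\subseteq\clco\supp\rho$. Conditioning $\rho$ on small balls gives $\supp\rho\subseteq\overline{\cc\rho}$. Finally, the minimal face of $\clco\supp\rho$ at $b(\rho)$ contains the dense set $\cc\rho$.
\end{proof}

The link between barycentres and density of the minimal face appears, in other terms, in the work of Berezin and Miftakhov \cite{BM}.

\begin{definition}[Convex complex]
A \emph{convex complex} $F$ assigns to each $x\in X$ a convex set $F(x)\ni x$, the \emph{cell} of $x$, so that
\[
F(y)=F_{\min}(y,F(x))\quad\text{whenever } y\in F(x).
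\]
For a closed convex set $D$, the \emph{stratum} $S_D$ is the union of the sets $\fri F(x)$ over all cells with $\overline{F(x)}=D$.
\end{definition}

The second item below is the partition of \cite[Theorem~5.5]{DMR}, stated for complexes.

\begin{proposition}\label{prop:partition}
Let $F$ be a convex complex.
\begin{enumerate}
\item We have $\icr F(x)=\{y\,|\,F(y)=F(x)\}$, so the intrinsic cores of the cells partition $X$.
\item We have $S_D=\{y\,|\,\overline{F(y)}=D\}$, so the nonempty strata partition $X$. If $D$ is finite-dimensional and $S_D\ne\emptyset$, then $S_D=\ri D$.
\item\label{it:equiv} Let $x=b(\rho)$ and $\cc\rho\subseteq F(x)$. If a probability measure $\sigma$ satisfies $c^{-1}\rho\le\sigma\le c\rho$ for some $c$, then $b(\sigma)\in\icr F(x)$.
\end{enumerate}
\end{proposition}
\begin{proof}
A point $y\in F(x)$ belongs to $\icr F(x)$ exactly when $F(y)=F(x)$, and to $\fri F(x)$ exactly when $\overline{F(y)}=\overline{F(x)}$. Since $y\in F(y)$ for all $y$, both formulas follow. If $\overline{F(x)}=D$ is finite-dimensional, then $\fri F(x)=\ri F(x)=\ri D$.

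In the last item $\cc\sigma=\cc\rho$, so $y=b(\sigma)\in F(x)$. By Lemma~\ref{lem:core} we have $x\in\cc\sigma\subseteq F_{\min}(y,F(x))=F(y)$. Hence $F(y)=F(x)$.
\end{proof}

\subsection{Complexes generated by convex functions}

Let $\Phi=(\varphi_n)$ be a sequence of Lipschitz convex functions on $X$. We define the \emph{defect} of $\rho\in\Pone(X)$ by
\[
\Delta(\rho)=\sum_{n}\bigl(\rho(\varphi_n)-\varphi_n(b(\rho))\bigr)\in[0,\infty],
\]
and we let
\[
F_\Phi(x)=\bigcup\{\cc\rho\,|\,b(\rho)=x,\ \Delta(\rho)<\infty\}.
\]
Suppose that $\rho=\int\rho_w\,d\lambda(w)\in\Pone(X)$ is a mixture, and let $\beta$ be the law of $b(\rho_w)$. Then
\begin{equation}\label{eq:mix}
\Delta(\rho)=\Delta(\beta)+\int\Delta(\rho_w)\,d\lambda(w),
\end{equation}
because this holds for each $\varphi_n$ separately and all terms are nonnegative. By a \emph{splitting} of $x$ we mean a measure $t\delta_y+(1-t)\delta_z$ with $t\in(0,1)$ and barycentre $x$. We allow $y=z=x$.

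\begin{proposition}\label{prop:complex}
The map $F_\Phi$ is a convex complex. Moreover, $y\in F_\Phi(x)$ if and only if $y$ is an atom of a splitting of $x$ with finite defect.
\end{proposition}
\begin{proof}
Write $F=F_\Phi$. Atoms of a measure belong to its convex core. Conversely, let $b(\rho)=x$, $\Delta(\rho)<\infty$ and $\sigma\le c\rho$. By \eqref{eq:split} and \eqref{eq:mix}, both $\sigma$ and the splitting $t\delta_{b(\sigma)}+(1-t)\delta_{b(\sigma')}$ have finite defect. This proves the second assertion.

Clearly $x\in F(x)$. If two measures have barycentre $x$ and finite defect, then so does their average, and its core contains both of their cores. Hence $F(x)$ is convex.

Let $y\in F(x)$, and let $\sigma$ be a splitting of $y$ with atoms $w,w'$. It remains to show that $\Delta(\sigma)<\infty$ if and only if $w,w'\in F(x)$. Take a splitting $t\delta_y+(1-t)\delta_z$ of $x$ with finite defect. If $\Delta(\sigma)<\infty$, then $t\sigma+(1-t)\delta_z$ has finite defect by \eqref{eq:mix}, so $w,w'\in F(x)$. If $w,w'\in F(x)$, then an average $\rho$ of two splittings of $x$ has finite defect and charges both points. Thus $\sigma\le c\rho$ for some $c$, and $\Delta(\sigma)<\infty$ by the first paragraph.
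\end{proof}

\begin{example}\label{eg:faces}
Let $K$ be a nonempty closed convex set, and take $\varphi_n=\dist(\cdot,K)$ for all $n$. A splitting of $x\in K$ has finite defect exactly when its atoms lie in $K$, so $F_\Phi(x)=F_{\min}(x,K)$. On $K$ the strata form the partition of \cite{DMR}. By \cite[Example~5.4]{DMR}, quasi-relative interiors cannot replace face relative interiors in Proposition~\ref{prop:partition}.
\end{example}

We will also need to choose splittings measurably.

\begin{lemma}\label{lem:select}
Let $U\subseteq X$ be open and let $\lambda$ be a Borel probability measure on $X$. The set $A_U=\{x\,|\,F_\Phi(x)\cap U\neq\emptyset\}$ is analytic. There is a Borel map $x\mapsto\sigma_x$ such that $\sigma_x$ is a splitting of $x$ with finite defect, and $\sigma_x(U)>0$ for $\lambda$-a.e.\ $x\in A_U$.
\end{lemma}
\begin{proof}
The quadruples $(x,y,z,t)$ for which $y\in U$ and $t\delta_y+(1-t)\delta_z$ is a splitting of $x$ with finite defect form a Borel set that projects onto $A_U$. The Jankov--von Neumann theorem \cite[Theorem~18.1]{Kec} gives a universally measurable selection. It is Borel on a Borel set that contains $\lambda$-almost all of $A_U$. Elsewhere we put $\sigma_x=\delta_x$.
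\end{proof}

\section{The paving theorem}\label{sec:paving}

We now fix $\mu\in\Pone(X)$. Unless stated otherwise, `a.e.' refers to $\mu$.

\subsection{Martingale transports and their components}

A \emph{martingale kernel} is a Borel map $\kappa:X\to\Pone(X)$ such that $b(\kappa_x)=x$ for all $x$ and $\mu\kappa:=\int\kappa_x\,d\mu(x)\in\Pone(X)$. Kernels that agree a.e.\ are identified. The set of \emph{martingale transports} from $\mu$ to $\nu$ is $\M(\mu,\nu)=\{\kappa\,|\,\mu\kappa=\nu\}$. A measure $\pi\in\Pone(X\times X)$ with first marginal $\mu$ is the joint law $\mu\otimes\kappa$ of a martingale kernel if and only if
\begin{equation}\label{eq:test}
\int h(x)f(y-x)\,d\pi(x,y)=0\quad\text{for all } h\in C_b(X),\ f\in X^*.
\end{equation}

\begin{lemma}\label{lem:compact}
If $\kappa^k\in\M(\mu,\nu_k)$ and $\nu_k\to\nu$ in $W_1$, then a subsequence of $\mu\otimes\kappa^k$ converges in $W_1$ to $\mu\otimes\kappa$ for some $\kappa\in\M(\mu,\nu)$.
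\end{lemma}
\begin{proof}
The marginals are tight and have uniformly integrable norms, so the same is true of the joint laws. Condition \eqref{eq:test} passes to the limit, since its integrand is continuous and has linear growth.
\end{proof}

\begin{lemma}\label{lem:maximal}
If $\M(\mu,\nu)\neq\emptyset$, then there is $\hat\kappa\in\M(\mu,\nu)$ such that every $\kappa\in\M(\mu,\nu)$ satisfies $\supp\kappa_x\subseteq\supp\hat\kappa_x$ a.e.
\end{lemma}
\begin{proof}
Let $(U_k)$ be a countable base of $X$, and let $(\kappa^n)$ be a maximising sequence in $\M(\mu,\nu)$ for $\sum_k2^{-k}\mu\{x\,|\,\kappa_x(U_k)>0\}$. Then $\hat\kappa=\sum_n2^{-n}\kappa^n$ is a maximiser. Comparing it with $(\kappa+\hat\kappa)/2$ shows that, for a.e.\ $x$, the measure $\hat\kappa_x$ charges every $U_k$ that $\kappa_x$ charges.
\end{proof}

The \emph{component} of $x$ is the set
\[
C_{\mu,\nu}(x)=\clco\supp\hat\kappa_x ,
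\]
which is determined by $\mu$ and $\nu$ for a.e.\ $x$. By a \emph{field} we mean a map $C$ that assigns to each $x$ a closed convex set $C(x)\ni x$, with $x\mapsto\dist(y,C(x))$ Borel for every $y$. The components form a field. Indeed, the barycentres of $\hat\kappa_x$ conditioned on those $U_k$ that it charges are Borel in $x$, and their rational convex combinations are dense in $C_{\mu,\nu}(x)$.

\begin{definition}
A convex complex $F$ is \emph{invariant} for $(\mu,\nu)$ if every $\kappa\in\M(\mu,\nu)$ satisfies $\cc\kappa_x\subseteq F(x)$ a.e.
\end{definition}

Invariance implies that $\kappa_x$ is carried by $\overline{F(x)}$. It also requires the conditional means of $\kappa_x$ to lie in the cell itself. This matters in infinite dimensions, where disjoint convex sets can have the same closure. For every $\kappa\in\M(\mu,\nu)$ we have $\int\Delta(\kappa_x)\,d\mu=\sum_n(\nu-\mu)(\varphi_n)$. Therefore $F_\Phi$ is invariant whenever
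\begin{equation}\label{eq:summable}
\sum_n(\nu-\mu)(\varphi_n)<\infty.
\end{equation}

\subsection{Existence of the paving}

\begin{theorem}[Paving]\label{thm:paving}
Let $\mu,\nu\in\Pone(X)$ with $\M(\mu,\nu)\neq\emptyset$. There is a sequence $\Phi$ of Lipschitz convex functions satisfying \eqref{eq:summable} such that the complex $F=F_\Phi$ is invariant and
\[
\overline{F(x)}=C_{\mu,\nu}(x)\quad\text{for a.e.\ }x.
\]
Every other invariant complex $G$ satisfies $\overline{F(x)}\subseteq\overline{G(x)}$ a.e.
\end{theorem}

The proof rests on the following separation lemma. Its argument is of the kind used for Strassen's theorem \cite{Str} and for weak transport duality \cite{GRST,BBP}.

\begin{lemma}\label{lem:sep}
Let $\M(\mu,\nu)\ne\emptyset$, $d_x=\dist(\cdot,C_{\mu,\nu}(x))$ and $\varepsilon>0$. There are a Lipschitz convex function $\varphi$ and a Borel function $e:X\to[0,\infty]$ such that $(\nu-\mu)(\varphi)+\mu(e)\le\varepsilon$ and
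\begin{equation}\label{eq:sep}
\rho(d_x)\le\rho(\varphi)-\varphi(x)+e(x)
\end{equation}
for every $x$ and every finitely supported probability measure $\rho$ with barycentre $x$.
\end{lemma}
\begin{proof}
For a martingale kernel $\kappa$ let $J(\kappa)=\int\kappa_x(d_x)\,d\mu$. This is finite because $d_x(y)\le\|y-x\|$, and it vanishes on $\M(\mu,\nu)$.

We claim that for some $r>0$ we have $J(\kappa)\le\varepsilon$ whenever $W_1(\mu\kappa,\nu)\le r$. Otherwise Lemma~\ref{lem:compact} gives joint laws $\pi^k\to\pi$ with $\int d_x(y)\,d\pi^k>\varepsilon$ and $\int d_x(y)\,d\pi=0$. By Lusin's theorem there is a compact set $A$, with $\mu(X\setminus A)$ as small as we wish, on which $x\mapsto d_x(y)$ is continuous for all $y$ in a countable dense set. Each $d_x$ is $1$-Lipschitz, so $1_A(x)d_x(y)$ is upper semicontinuous on $X\times X$. It has linear growth, and hence its $\pi^k$-integrals tend to zero. The integrals of $d_x(y)$ over $(X\setminus A)\times X$ are uniformly small, by the uniform integrability of $\|y-x\|$. This contradiction proves the claim.

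If $W_1(\mu\kappa,\nu)>r$, we apply the claim to the mixture of $\kappa$, taken with weight $r/W_1(\mu\kappa,\nu)$, and a member of $\M(\mu,\nu)$. It follows that every martingale kernel satisfies
\[
J(\kappa)\le\varepsilon+\frac{\varepsilon}{r}\,W_1(\mu\kappa,\nu).
\]
Let $Y$ be the linear span of $\Pone(X)-\Pone(X)$, with the Kantorovich--Rubinstein norm $\|m\|=\sup\{m(g)\,|\,g\text{ is $1$-Lipschitz}\}$. The pairs $(\mu\kappa-\nu,J(\kappa)-\varepsilon)$ form a convex subset of $Y\times\R$ that misses the open convex cone $\{(m,t)\,|\,t>\varepsilon\|m\|/r\}$. Separating the two sets, we obtain $\ell\in Y^*$ with $J(\kappa)-\varepsilon\le\ell(\mu\kappa-\nu)$. The function $g(y)=\ell(\delta_y-\delta_0)$ is Lipschitz, and it represents $\ell$ by the density of finitely supported measures. Thus
\begin{equation}\label{eq:dual}
\int\kappa_x(d_x-g)\,d\mu\le\varepsilon-\nu(g)\quad\text{for every martingale kernel }\kappa.
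\end{equation}

Define
\[
u(x)=\sup_\rho\rho(d_x-g),\qquad \varphi(x)=\inf_\rho\rho(g),
\]
where $\rho$ runs over the finitely supported probability measures with barycentre $x$. It suffices to use the translates by $x$ of a $W_1$-dense sequence $\lambda_1=\delta_0,\lambda_2,\dots$ of such measures with barycentre $0$. In particular, $u$ is Borel. Apply \eqref{eq:dual} to the kernel that picks at each $x$ the best of the first $k$ translates. Monotone convergence gives $\mu(u)\le\varepsilon-\nu(g)$.

We have $-u\le\varphi\le g$, so $\varphi$ is finite somewhere. As an infimum of functions with a common Lipschitz constant, it is finite everywhere and Lipschitz. It is convex by construction. Let $\rho=\sum_ip_i\delta_{y_i}$ have barycentre $x$, and let $\rho_i$ be finitely supported with barycentre $y_i$. Since $d_x$ is convex,
\[
\rho(d_x)-\sum_ip_i\rho_i(g)\le\sum_ip_i\rho_i(d_x-g)\le u(x).
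\]
Optimising over the $\rho_i$ gives \eqref{eq:sep} with $e=u+\varphi\ge0$. Finally, $(\nu-\mu)(\varphi)+\mu(e)=\nu(\varphi)+\mu(u)\le\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:paving}]
Let $\varphi_n$ and $e_n$ be given by Lemma~\ref{lem:sep} for $\varepsilon=2^{-n}$. Both $(\nu-\mu)(\varphi_n)$ and $\mu(e_n)$ are nonnegative, so each is at most $2^{-n}$. Hence \eqref{eq:summable} holds, $F$ is invariant, and $e_n(x)\to0$ for a.e.\ $x$.

Fix such a point $x$, and let $\rho$ be a splitting of $x$ with finite defect. Then $\rho(\varphi_n)-\varphi_n(x)\to0$, and \eqref{eq:sep} yields $\rho(d_x)=0$. By Proposition~\ref{prop:complex} we have $F(x)\subseteq C_{\mu,\nu}(x)$. On the other hand, every invariant complex $G$, including $F$, satisfies $C_{\mu,\nu}(x)=\overline{\cc\hat\kappa_x}\subseteq\overline{G(x)}$ a.e.
\end{proof}

\begin{corollary}\label{cor:DT}
In the setting of Theorem~\ref{thm:paving}, the convex sets $I(x)=\icr F(x)$ partition $X$. For a.e.\ $x$ we have $\overline{I(x)}=C_{\mu,\nu}(x)$, and $I(x)=\ri C_{\mu,\nu}(x)$ if this component is finite-dimensional.
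\end{corollary}
\begin{proof}
Use Proposition~\ref{prop:partition} and the inclusion $[x,y)\subseteq I(x)$ for $y\in F(x)$.
\end{proof}

\begin{remark}
For $X=\R^d$ this recovers the paving of De March and Touzi \cite{DT}. The idea of detecting components through the finiteness of a series of dual functions is theirs, and the use of convex functions with small $(\nu-\mu)(\varphi)$ is due to Ob\l\'oj and Siorpaes \cite{OS}. Here the facial structure comes from identity \eqref{eq:mix}, so we never have to recover the interior of a convex set from its closure.
\end{remark}

\section{The question of realisability}\label{sec:real}

We call a field $C$ \emph{realisable} if $C=C_{\mu,\nu}$ a.e.\ for some $\nu\in\Pone(X)$ with $\M(\mu,\nu)\ne\emptyset$. By Lemma~\ref{lem:core}, a necessary condition is that $x\in\fri C(x)$ a.e. In finite dimensions this is far from sufficient, since the relative interiors of different components must be disjoint. We show that infinite-dimensional components are under no such constraint.

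\subsection{Realisable fields}

We begin with a converse to the paving theorem.

\begin{proposition}\label{prop:converse}
A field $C$ is realisable if and only if $C(x)=\overline{F_\Phi(x)}$ a.e.\ for some sequence $\Phi$ of Lipschitz convex functions.
\end{proposition}
\begin{proof}
Necessity is Theorem~\ref{thm:paving}. Given $\Phi$, apply Lemma~\ref{lem:select} to $\mu$ and to each member $U_k$ of a countable base, obtaining splittings $\sigma^k_x$. Put
\[
a_k(x)=\frac{2^{-k}}{1+\Delta(\sigma_x^k)+\sigma_x^k(\|\cdot-x\|)},\qquad
\kappa_x=\sum_ka_k(x)\sigma^k_x+\Bigl(1-\sum_ka_k(x)\Bigr)\delta_x.
\]
This is a martingale kernel with $\Delta(\kappa_x)\le1$. Hence \eqref{eq:summable} holds for $\nu=\mu\kappa$, and $F_\Phi$ is invariant. Therefore $\overline{F_\Phi(x)}\subseteq\supp\kappa_x\subseteq C_{\mu,\nu}(x)\subseteq\overline{F_\Phi(x)}$ a.e.
\end{proof}

By Example~\ref{eg:faces}, the closures of the minimal faces of any closed convex set that carries $\mu$ are therefore components. The next theorem produces many more.

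\begin{theorem}\label{thm:flex}
Let $\mu\in\Pone(X)$, let $C$ be a field, and let $V\subseteq X$ be countable. Suppose that for a.e.\ $x$ the set $C(x)$ is infinite-dimensional and
\begin{equation}\label{eq:V}
(x+V)\cap F_{\min}(x,C(x))\ \text{ is dense in }\ C(x).
\end{equation}
Then there is $\nu\in\Pone(X)$ such that $\M(\mu,\nu)$ has exactly one element $\kappa$, and $\supp\kappa_x=C(x)$ a.e. In particular, $C$ is realisable.
\end{theorem}

Before proving the theorem we draw some consequences.

\begin{corollary}\label{cor:iff}
Let $C$ be a field with infinite-dimensional values. Suppose that, outside a $\mu$-null set, either $C(x)-x$ takes only countably many values or every $C(x)$ has nonempty interior. Then $C$ is realisable if and only if $x\in\fri C(x)$ a.e.
\end{corollary}
\begin{proof}
Only sufficiency needs proof. In the first case let $V$ contain a countable dense subset of $F_{\min}(0,K)$ for each value $K$ of $C(x)-x$. In the second case $x$ is an interior point of $C(x)$, and any countable dense subset $V$ of $X$ will do.
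\end{proof}

The first case covers all purely atomic measures $\mu$. It also shows that, for arbitrary $\mu$ and an infinite-dimensional closed convex set $K$, the translates $x+K$ are components if and only if $0\in\fri K$.

\begin{example}\label{eg:balls}
Let $X$ be infinite-dimensional, and let $\mu$ be carried by the open unit ball, but not by a single point. For a suitable $\nu$, the component of a.e.\ $x$ is the closed unit ball centred at $x$. These components are pairwise distinct, and their interiors all contain the origin. So none of the usual notions of interior, applied to the components, gives a paving.
\end{example}

\subsection{Forcing uniqueness}

We will perturb a martingale so that its final position carries a label, written in the parities of many linear functionals. Encoding a bit in the choice of one of two shifted lattices is a device from information hiding \cite{CW}. Here it lets us detect, through variances, any martingale that mixes up the labels.

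For $z\in\R$ and $q\in[0,1]$ put
\[
\theta(z)=\dist(z,2\Z),\qquad\psi(q,z)=\theta(z)(1-\theta(z))+|q-\theta(z)|.
\]
If $s$ is uniform on $[0,2)$, then $\theta(z+s)$ is uniform on $[0,1]$ for every $z$. Hence
\begin{equation}\label{eq:average}
\E\bigl[\psi(q,z+s)-\psi(\tfrac12,z+s)\bigr]=(q-\tfrac12)^2.
\end{equation}

\begin{lemma}\label{lem:parity}
Let $z\in\R$, and let $B$ be a $\{0,1\}$-valued random variable with mean $q$.
\begin{enumerate}
\item\label{it:lower} If $\E Z=z$, and $Z\in B+2\Z$ outside an event of probability $p$, then $\E(Z-z)^2\ge\psi(q,z)-p$.
\item\label{it:round} Let $q=\frac12$ and $n=\lfloor z+\frac12\rfloor$. Put $Z=n$ if $n\in B+2\Z$, and otherwise put $Z=n\pm1$ with probabilities $\frac12\pm(z-n)$. Then $Z\in B+2\Z$, $|Z-z|\le2$, $\E Z=z$ and $\E(Z-z)^2=\psi(\frac12,z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\theta=\theta(z)$. Choose an even integer $n_0$ and an odd integer $n_1$ with $|z-n_0|=\theta$ and $|z-n_1|=1-\theta$. When $Z\in B+2\Z$, we have $(Z-n_0)^2\ge B$ and $(Z-n_1)^2\ge1-B$. Therefore
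\[
\E(Z-z)^2+p\ge\max\{q-\theta^2,\ 1-q-(1-\theta)^2\}=\psi(q,z).
\]
In the second item $\E(Z-n)=z-n$ and $\E(Z-n)^2=\frac12$, so the variance is $\frac12-\min\{\theta,1-\theta\}^2=\psi(\frac12,z)$.
\end{proof}

\begin{lemma}\label{lem:two}
The following statements hold.
\begin{enumerate}
\item\label{it:var} Let $Z,\zeta,\zeta'$ be integrable real random variables with $\E[Z|\zeta]=\zeta$ and $\E[Z|\zeta']=\zeta'$. If $\zeta$ and $\zeta'$ have the same law, then $\E(Z-\zeta)^2=\E(Z-\zeta')^2$.
\item\label{it:self} For each $\varepsilon>0$ there is $\alpha>0$ such that any $\xi,\xi'$ with law $\mu$ and $\E\|\E[\xi|\xi']-\xi'\|\le\alpha$ satisfy $\E\|\xi-\xi'\|\le\varepsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $h_R(t)=t^2$ for $|t|\le R$, and $h_R(t)=2R|t|-R^2$ otherwise. The nonnegative variable $h_R(Z)-h_R(\zeta)-h_R'(\zeta)(Z-\zeta)$ increases to $(Z-\zeta)^2$ as $R\to\infty$. Its mean $\E h_R(Z)-\E h_R(\zeta)$ is unchanged when $\zeta$ is replaced by $\zeta'$. This proves the first item.

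If the second item fails, the compactness argument of Lemma~\ref{lem:compact} gives $\xi,\xi'$ with law $\mu$ such that $\E[\xi|\xi']=\xi'$ and $\E\|\xi-\xi'\|\ge\varepsilon$. For $f\in X^*$, the first item with $Z=\zeta=f(\xi)$ and $\zeta'=f(\xi')$ shows that $f(\xi)=f(\xi')$ almost surely. Since $X$ is separable, $\xi=\xi'$ almost surely, which is a contradiction.
\end{proof}

The martingale kernels form a complete metric space under
\[
\W(\kappa,\kappa')=\int W_1(\kappa_x,\kappa'_x)\,d\mu(x),
\]
and $W_1(\mu\kappa,\mu\kappa')\le\W(\kappa,\kappa')$. Let $\K_0$ be the set of martingale kernels $\kappa$ for which there is a finite-dimensional subspace $L$ such that $\kappa_x$ is carried by $C(x)\cap(x+L)$ a.e. We write $\diam\M(\mu,\nu)$ for the $W_1$-diameter of the corresponding set of joint laws, with the norm $\|x\|+\|y\|$ on $X\times X$.

\begin{proposition}\label{prop:perturb}
Under the assumptions of Theorem~\ref{thm:flex}, for every $\kappa\in\K_0$ and $\varepsilon>0$ there is $\tilde\kappa\in\K_0$ with $\W(\kappa,\tilde\kappa)\le\varepsilon$ and $\diam\M(\mu,\mu\tilde\kappa)\le2\varepsilon$.
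\end{proposition}
\begin{proof}
Let $L$ be a subspace associated with $\kappa$, and take $\alpha\le\varepsilon$ as in item~\ref{it:self} of Lemma~\ref{lem:two}.

\emph{Step 1: labels.} Realise $\mu\otimes\kappa$ as the law of $(\xi,\eta)$, where $\eta$ is a Borel function of $\xi$ and of an independent variable $\omega$ that is uniform on $(0,1]$. Take a finite Borel partition $A_1,\dots,A_r$ of $X$ into sets of positive measure, and an even number $m$. Let $l$ be the index with $\xi\in A_l$, and define the label
\[
\tau=(l,\lceil m\omega\rceil)\in T=\{1,\dots,r\}\times\{1,\dots,m\}.
\]
Given $\xi$, the label is uniform on row $l$ of $T$. Write $\E[\eta|\tau]=y_\tau$. By the martingale convergence theorem we can choose the partition and $m$ so that
\begin{equation}\label{eq:approx}
\E\|\xi-\E[\xi|l]\|\le\alpha/4,\qquad\E\|\eta-y_\tau\|\le\alpha/4.
\end{equation}
Note that $\E[\xi|l]=\E[\eta|l]$ is the average of the vectors $y_{(l,i)}$ over $i$. Let $R=1+\max_{t\in T}\|y_t\|$.

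Let $\mathcal B$ be the set of functions $B:T\to\{0,1\}$ that take the value $1$ exactly $m/2$ times in each row. For a probability vector $p$ on $T$, let $\bar p$ be obtained by averaging $p$ within each row, and put
\[
Q(p)=\frac1{|\mathcal B|}\sum_{B\in\mathcal B}\bigl(p(B)-\tfrac12\bigr)^2,\qquad p(B)=\sum_{t\in T}p_tB(t).
\]
If $Q(p)=0$, then exchanging a $0$ and a $1$ within a row shows that $p=\bar p$. By compactness there is $c>0$ such that
\begin{equation}\label{eq:Q}
\|p-\bar p\|_1\le\frac{\alpha}{8R}+cQ(p)\quad\text{for all }p.
\end{equation}
Set $\gamma=\alpha/(16Rc)$.

Let $B_1,B_2,\dots$ be uniform on $\mathcal B$ and $s_1,s_2,\dots$ uniform on $[0,2)$, all independent. For $z\in\R^N$ define
\[
H_N(z)=\sup_p\Bigl|\frac1N\sum_{j=1}^N\bigl[\psi(p(B_j),z_j+s_j)-\psi(\tfrac12,z_j+s_j)\bigr]-Q(p)\Bigr|.
\]
The law of $H_N(z)$ does not depend on $z$. The summands are independent, identically distributed, bounded, and $1$-Lipschitz in $p$. Their mean is $Q(p)$, by \eqref{eq:average}. The law of large numbers, applied on a finite net of vectors $p$, allows us to fix $N$ such that $\E H_N(z)\le\gamma$ for every $z\in\R^N$.

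\emph{Step 2: coordinates.} Choose $a\in(0,1)$ with $a(1+\E\|\eta-\xi\|)\le\alpha/4$. The set
\[
E_x=\{v\,|\,x\pm tv\in C(x)\text{ for some }t>0\}
\]
is a linear space that contains $F_{\min}(x,C(x))-x$. By \eqref{eq:V}, the span of $V\cap E_x$ is infinite-dimensional for a.e.\ $x$. So $V\cap E_x$ contains an $N$-tuple that is linearly independent modulo $L$. As $V$ is countable, finitely many such tuples serve all $x$ outside a Borel set of measure less than $\gamma/2$. Let $L'$ be the span of $L$ and these tuples.

There is a linear map $L'\to\R^N$ that vanishes on $L$ and is bijective on the span of each tuple, since only the zeros of finitely many nonzero polynomials have to be avoided. Extend it to $f=(f_1,\dots,f_N)$ with $f_j\in X^*$. For the points $x$ served by the tuples we obtain Borel maps $w_1(x),\dots,w_N(x)\in L'\cap E_x$, taking finitely many values, such that $f(w_j(x))$ is the $j$-th unit vector. Now multiply $f$ by a large constant and divide the $w_j$ by the same constant. We find a Borel set $G$ with $\mu(G)\ge1-\gamma$ such that
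\begin{equation}\label{eq:slack}
\|w\|\le a\quad\text{and}\quad x+w/a\in C(x)
\end{equation}
whenever $x\in G$ and $w=\sum_jt_jw_j(x)$ with all $|t_j|\le2$.

By Step~1 and Fubini's theorem we can fix values of the $B_j$ and $s_j$ for which
\begin{equation}\label{eq:code}
\int H_N(f(x))\,d\mu(x)\le\gamma.
\end{equation}
From now on these values are deterministic. We write $z_j(x)=f_j(x)+s_j$.

\emph{Step 3: the perturbation.} Given $\xi$, each bit $B_j(\tau)$ has mean $\frac12$. If $\xi\in G$, we use independent randomness to round $z_j(\xi)$ to $Z_j\in B_j(\tau)+2\Z$, as in item~\ref{it:round} of Lemma~\ref{lem:parity}. If $\xi\notin G$, we put $Z_j=z_j(\xi)$. Let
\[
\tilde\eta=(1-a)\eta+a\xi+\sum_{j=1}^N\bigl(Z_j-z_j(\xi)\bigr)w_j(\xi),
\]
where the sum is zero if $\xi\notin G$. Then $\E[\tilde\eta|\xi]=\xi$. By \eqref{eq:slack} we have $\tilde\eta\in C(\xi)\cap(\xi+L')$ and
\begin{equation}\label{eq:close}
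\E\|\tilde\eta-\eta\|\le\alpha/4.
\end{equation}
Thus the conditional law $\tilde\kappa$ of $\tilde\eta$ given $\xi$ belongs to $\K_0$, and $\W(\kappa,\tilde\kappa)\le\varepsilon$. Since $f(\eta-\xi)=0$, we also have $z_j(\tilde\eta)=Z_j$.

\emph{Step 4: other transports.} Let $\kappa'\in\M(\mu,\mu\tilde\kappa)$. After enlarging the probability space, we can find $\xi'$ such that $(\xi',\tilde\eta)$ has law $\mu\otimes\kappa'$. Then $\E[Z_j|\xi']=z_j(\xi')$. Let $p'$ be the conditional law of $\tau$ given $\xi'$. We apply item~\ref{it:lower} of Lemma~\ref{lem:parity} conditionally on $\xi'$, then item~\ref{it:var} of Lemma~\ref{lem:two}, and then item~\ref{it:round} of Lemma~\ref{lem:parity} conditionally on $\xi$. This gives
\begin{align*}
\E\psi\bigl(p'(B_j),z_j(\xi')\bigr)-\gamma
&\le\E\bigl(Z_j-z_j(\xi')\bigr)^2=\E\bigl(Z_j-z_j(\xi)\bigr)^2\\
&\le\E\psi\bigl(\tfrac12,z_j(\xi)\bigr)=\E\psi\bigl(\tfrac12,z_j(\xi')\bigr).
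\end{align*}
Averaging over $j$ and using \eqref{eq:code}, we obtain $\E Q(p')\le2\gamma$. Hence $\E\|p'-\bar p'\|_1\le\alpha/(4R)$ by \eqref{eq:Q}. Now
\[
\E\bigl[\,\E[\xi|l]-y_\tau\,\big|\,\xi'\bigr]=\sum_{t\in T}(\bar p'_t-p'_t)y_t,
\]
so this vector has expected norm at most $\alpha/4$. Together with \eqref{eq:approx} and \eqref{eq:close}, this yields
\[
\E\|\E[\xi|\xi']-\xi'\|=\E\|\E[\xi-\tilde\eta\,|\,\xi']\|\le\alpha.
\]
By the choice of $\alpha$ we have $\E\|\xi-\xi'\|\le\varepsilon$. Hence $W_1(\mu\otimes\kappa',\mu\otimes\tilde\kappa)\le\varepsilon$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flex}]
Let $\K$ be the $\W$-closure of $\K_0$. It is nonempty, convex and complete, and each of its members is carried by $C(x)$ a.e. The sets
\[
\mathcal O_k=\{\kappa\in\K\,|\,\diam\M(\mu,\mu\kappa)<1/k\}
\]
are open in $\K$ by Lemma~\ref{lem:compact}, and dense by Proposition~\ref{prop:perturb}.

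For an open set $U\subseteq X$, let $\mathcal O_{U,k}$ consist of those $\kappa\in\K$ for which
\[
\mu\{x\,|\,C(x)\cap U\ne\emptyset,\ \kappa_x(U)=0\}<1/k.
\]
A $\W$-convergent sequence has a subsequence that converges a.e., and $\rho\mapsto\rho(U)$ is lower semicontinuous. So $\mathcal O_{U,k}$ is open, by Fatou's lemma.

To see that it is dense, enumerate the pairs $(v_n,t_n)$ with $v_n\in V$ and $t_n>0$ rational. Let $\sigma^n_x$ be the splitting of $x$ with atoms $x+v_n$ and $x-t_nv_n$ if both lie in $C(x)$, and let $\sigma_x^n=\delta_x$ otherwise. Then $\sigma^n\in\K_0$. Choose $c_n>0$ with $\sum_n c_n=1$ and $\sum_n c_n\|v_n\|<\infty$. The kernel $\kappa^0=\sum_nc_n\sigma^n$ belongs to $\K$, and $\supp\kappa^0_x=C(x)$ a.e.\ by \eqref{eq:V}. For $\kappa\in\K$ and $t\in(0,1)$, the kernel $(1-t)\kappa+t\kappa^0$ lies in $\mathcal O_{U,k}$, and it tends to $\kappa$ as $t\to0$.

By Baire's theorem, the sets $\mathcal O_k$ and $\mathcal O_{U,k}$, with $U$ in a countable base, have a dense intersection. Take $\kappa$ in this intersection and put $\nu=\mu\kappa$.
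\end{proof}

\begin{corollary}[Generic uniqueness]\label{cor:generic}
Let $X$ be infinite-dimensional and $\mu\in\Pone(X)$. Every martingale kernel is a $\W$-limit of kernels $\kappa$ with $\M(\mu,\mu\kappa)=\{\kappa\}$. The measures $\nu$ for which $\M(\mu,\nu)$ is a singleton form a dense $G_\delta$ subset of the closed set $\{\nu\in\Pone(X)\,|\,\M(\mu,\nu)\neq\emptyset\}$.
\end{corollary}
\begin{proof}
Take $C(x)=X$ and a countable dense set $V$. Represent an arbitrary martingale kernel by $(\xi,\eta)$ and introduce labels as in Step~1 above. The pair $(\xi,\xi+\E[\eta-\xi|\tau])$ is a martingale whose increment takes finitely many values, and it tends to $(\xi,\eta)$ in $L^1$ as the labels are refined. Hence $\K$ contains all martingale kernels, and the preceding proof gives both density statements. By Lemma~\ref{lem:compact}, the set of admissible $\nu$ is closed, and $\nu\mapsto\diam\M(\mu,\nu)$ is upper semicontinuous on it. The zeros of this function therefore form a $G_\delta$ set.
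\end{proof}

\begin{remark}
Br\"uckerhoff and Juillet \cite{BrJ} showed by an example that the set of martingale transports can depend discontinuously on the marginals in dimension two and higher. By Corollary~\ref{cor:generic}, in infinite dimensions it is discontinuous at \emph{every} pair that admits more than one transport.
\end{remark}

\section{Equivalence classes of cells}\label{sec:strata}

Let $\mu$, $\nu$ and $F=F_\Phi$ be as in Theorem~\ref{thm:paving}. The cells may depend on the choice of $\Phi$. The strata do not, up to a $\mu$-null set, since they agree with the level sets of $C_{\mu,\nu}$. The strata are ordered by inclusion of the corresponding closures, and martingales can only move down in this order.

\begin{proposition}\label{prop:descent}
Let $(\xi_t)_{t\in[0,1]}$ be an $X$-valued martingale such that $\xi_0$ has law $\mu$ and $\xi_1$ has law $\nu$. For any fixed $s\le t$ we have $\overline{F(\xi_t)}\subseteq\overline{F(\xi_s)}$ almost surely.
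\end{proposition}
\begin{proof}
We have $\E\varphi_n(\xi_t)-\E\varphi_n(\xi_s)\le(\nu-\mu)(\varphi_n)$, so the conditional law of $\xi_t$ given $\xi_s$ almost surely has finite defect. It remains to show that if $b(\rho)=x$ and $\Delta(\rho)<\infty$, then $\rho(A_U)=0$ for $U=X\setminus\overline{F(x)}$.

Suppose not, and take the splittings $\sigma_y$ of Lemma~\ref{lem:select} with $\lambda=\rho$. There is a Borel set $A$ with $\rho(A)>0$ on which $\sigma_y(U)>0$, and on which the defects and first moments of $\sigma_y$ are bounded. The measure $\rho|_{X\setminus A}+\int_A\sigma_y\,d\rho(y)$ has barycentre $x$, and it has finite defect by \eqref{eq:mix}. By Lemma~\ref{lem:core} it is carried by $\overline{F(x)}$. But it charges $U$, which is a contradiction.
\end{proof}

We say that a pair $(\mu',\nu')$ admitting a martingale transport is \emph{irreducible} if its component is $\clco\supp\nu'$ at $\mu'$-a.e.\ point. The closed subsets of $X$ form a standard Borel space under the Effros structure \cite[Theorem~12.6]{Kec}, and a field is a Borel map into this space.

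\begin{theorem}\label{thm:disint}
Let $\lambda$ be the law of $C_{\mu,\nu}$ under $\mu$. There is a disintegration $\mu=\int\mu_D\,d\lambda(D)$ with $\mu_D(S_D)=1$ for $\lambda$-a.e.\ $D$. Every $\kappa\in\M(\mu,\nu)$ gives a decomposition $\nu=\int\mu_D\kappa\,d\lambda(D)$ in which $\mu_D\kappa$ is carried by $D$ for $\lambda$-a.e.\ $D$. For the kernel $\hat\kappa$ of Lemma~\ref{lem:maximal}, the pair $(\mu_D,\mu_D\hat\kappa)$ is irreducible for $\lambda$-a.e.\ $D$.
\end{theorem}
\begin{proof}
Disintegrate $\mu$ with respect to the Borel map $C_{\mu,\nu}$, and fix $\kappa$. For $\lambda$-a.e.\ $D$ the measures $\mu_D$ and $\mu_D\kappa$ have finite first moments, and $\mu_D$-a.e.\ point $x$ satisfies $\supp\kappa_x\subseteq C_{\mu,\nu}(x)=\overline{F(x)}=D$. With Proposition~\ref{prop:partition} this gives the first two assertions. Every transport from $\mu_D$ to $\mu_D\hat\kappa$ stays in $D$, while $\clco\supp\hat\kappa_x=D$ for $\mu_D$-a.e.\ $x$. This gives the last one.
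\end{proof}

Our final example shows that the strata cannot be replaced here by the intrinsic cores of the cells.

\begin{example}\label{eg:cube}
Identify $K=[-1,1]^{\mathbb N}$ with a compact convex subset of $l_2$ by means of $(x_j)\mapsto(2^{-j}x_j)$. Let $\mu$ be the product of uniform measures on $[-1,1]$, and let $\nu$ be the product of uniform measures on $\{-1,1\}$. For $x\in K$ let $\kappa_x$ be the product measure on $\{-1,1\}^{\mathbb N}$ with barycentre $x$. Then $\kappa\in\M(\mu,\nu)$, and $C_{\mu,\nu}(x)=K$ a.e. Let $G$ be \emph{any} invariant complex with $\overline{G(x)}=K$ a.e. Its stratum $S_K$ has full measure.

For a.e.\ $x$ we have $G(x)\subseteq F_{\min}(x,K)$, and $x_j\to1$ along some subsequence. Every $y\in F_{\min}(x,K)$ satisfies $1-y_j\le c(1-x_j)$ for some $c$ and all $j$, so $y_j\to1$ along the same subsequence. Hence $G(x)$ is a null set.

On the other hand, if $x,x'\in(-1,1)^{\mathbb N}$ differ in finitely many coordinates, then $c^{-1}\kappa_x\le\kappa_{x'}\le c\kappa_x$ for some $c$. By item~\ref{it:equiv} of Proposition~\ref{prop:partition}, for a.e.\ $x$ the set $\icr G(x)$ contains all such points $x'$. By Kolmogorov's zero--one law, a measurable map into a standard Borel space that is constant on each $\icr G(x)$ is constant a.e. So the intrinsic cores are not the level sets of such a map, even after a null set is removed.
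\end{example}

\section{Conclusions}

We have shown that the paving theorem for martingale transports holds in separable Banach spaces, with face relative interiors of closure-equivalent cells in the place of relative interiors. The same notion decides which infinite-dimensional convex sets can be components, for the fields covered by Corollary~\ref{cor:iff}.

Several questions remain. We do not know whether condition \eqref{eq:V} in Theorem~\ref{thm:flex} can be weakened to $x\in\fri C(x)$. Our proof uses the countable set of directions to find functionals that vanish on all displacements at once. The paving identifies the closed convex sets that transports can reach, but we have not described all sets that are negligible for every transport, as is done in $\R^d$ in \cite{DT}. Nor have we addressed the existence of dual optimisers on a stratum.

\end{document}
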